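# A Short Proof of the Bi-Criteria Bound for Min-Cost Seed Selection in Online Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-cost seed selection problem asks for a cheapest set of nodes whose expected influence reaches a given threshold. Han et al. stated a bi-criteria approximation bound for this problem under heterogeneous costs and the triggering model. We give a short, self-contained proof of this bound from one binomial tail estimate and one integral. Their algorithm needs a one-line correction: as printed, it caps marginal gains at the wrong level, and we show that its cost ratio is then unbounded. After the correction, their sample size, stopping rule, approximation ratio and success probability are all retained. We also prove the running-time bound and shorten the proof of their theorem for uniform costs.

## I. Introduction

A viral marketing campaign in an Online Social Network (OSN) pays a few seed users and relies on them to influence others. Kempe et al. [1] studied how to reach the most users with a given number of seeds. The Min-Cost Seed Selection (MCSS) problem instead fixes a target $\eta$, and asks for a cheapest seed set $S$ whose expected influence $f(S)$ is at least $\eta$.

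The main theorem of Han et al. [2, Theorem 1] concerns a sampling algorithm for MCSS called BCGC. For $\sigma,\gamma>0$ with $\sigma+\gamma<\alpha<1$, it asserts that, with probability at least $1-\delta$, the output has influence at least $(1-\alpha)\eta$ and costs at most $1+\ln\frac{1-\sigma}{\alpha-\gamma-\sigma}$ times the optimum.

The existing proof has two drawbacks. First, it imports most of its work: three concentration inequalities, and the submodular cover theorem of Goyal et al. [3]. Second, it applies the latter to a greedy rule that the theorem does not cover. The rule in [3] caps gains at a level strictly above its stopping level, whereas BCGC caps them at the stopping level itself.

Our contributions are as follows.

1. We prove the bound of [2], with every constant unchanged, for BCGC with the cap restored as in [3]. The proof invokes no result on submodular cover and no concentration inequality. Its cost analysis needs no recurrence and no special case for the last seed.
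2. We show that a correction is necessary: for the algorithm as printed, the theorem is false.
3. We reprove the uniform-cost bound [2, Theorem 5] for the unmodified algorithm, in a slightly stronger form and without its three auxiliary greedy lemmas.

Sec. II fixes the notation. Sec. III treats general costs, and Sec. IV treats uniform costs. Sec. V discusses earlier work, and Sec. VI concludes. The running time is analyzed in the Appendix.

## II. Preliminaries

### A. Model and Problem Definition

An OSN is a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges. Node $u$ has a cost $C(u)>0$, and $C(A)=\sum_{u\in A}C(u)$.

In the triggering model [1], every node $u$ independently draws a random set $I(u)$ of its in-neighbors. The edges from $I(u)$ to $u$ are called *live*. The influence spread $f(A)$ is the expected number of nodes reachable from $A$ along live edges. Seeds reach themselves, so $f(A)\ge |A|$.

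**Definition 1 (MCSS).** Given $\eta\in(0,n)$, find a set $S_{opt}$ of least cost among the sets $A\subseteq V$ with $f(A)\ge\eta$.

Throughout, $\delta\in(0,1)$ is the permitted failure probability.

### B. RR-Set Sampling

A Reverse Reachable (RR) set [5], [6] is obtained by drawing the live edges and an independent, uniformly random root, and collecting all nodes that reach the root. A set $A$ *hits* (intersects) the RR-set exactly when it reaches the root. This happens with probability $f(A)/n$.

Draw $T$ independent RR-sets, and let $\bar f(A)$ be $n/T$ times the number of them that $A$ hits. Then $\bar f(\emptyset)=0$ and $\bar f(V)=n$. Write $\Delta_A(v)=\bar f(A\cup\{v\})-\bar f(A)$. An RR-set hit by $B$ but not by $A$ contributes to $\Delta_A(v)$ for some $v\in B$. Hence, for all $A,B\subseteq V$,

$$\bar f(B)-\bar f(A)\le\sum_{v\in B}\Delta_A(v).\tag{1}$$

### C. The Greedy Algorithm

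The greedy algorithm has a *stopping level* $\Lambda$ and a *cap* $\Phi$, where $0<\Lambda\le\Phi\le n$.

> **Algorithm 1:** $\mathsf{Greedy}(\Lambda,\Phi)$
>
> 1. Set $A\leftarrow\emptyset$.
> 2. While $\bar f(A)<\Lambda$, add to $A$ a node $u$ that maximizes the *score* $\min\{\Delta_A(u),\ \Phi-\bar f(A)\}/C(u)$.
> 3. Return $A$.

By (1) with $B=V$, the winning score is always positive. Each iteration therefore adds a new node, and the algorithm terminates. The function MCA of [2] is $\mathsf{Greedy}(\Lambda,\Lambda)$.

## III. Bi-Criteria Approximation for General Costs

### A. The Corrected BCGC Algorithm

The algorithm uses three levels $\Gamma<\Lambda<L$ below $\eta$. We want true influence $\Gamma$, we stop at estimated influence $\Lambda$, and we expect the estimate of $S_{opt}$ to reach $L$. The following functions determine how many samples this takes.

**Definition 2.** For distinct $x,y\in(0,n)$, let

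$$N(x,y)=\frac{2z(n-z)}{(y-x)^2},\qquad\text{where } z=\frac{2x+y}{3}.$$

Let $D(x)=(en/\lfloor x\rfloor)^{\lfloor x\rfloor}$, with $D(x)=1$ for $x<1$.

We require

$$T\ge\max\Big\{N(\Gamma,\Lambda)\ln\frac{2D(\Gamma)}{\delta},\ \ N(\eta,L)\ln\frac2\delta\Big\}.\tag{2}$$

The sample size used in [2] satisfies this condition (see Sec. III-C).

> **Algorithm 2:** Corrected BCGC
>
> 1. Set $\Gamma\leftarrow(1-\alpha)\eta$, $\ \Lambda\leftarrow(1-\alpha+\gamma)\eta$, $\ L\leftarrow(1-\sigma)\eta$.
> 2. Draw $T$ RR-sets, where $T$ satisfies (2).
> 3. Return $S\leftarrow\mathsf{Greedy}(\Lambda,L)$.

The correction is in line 3, where [2] calls $\mathsf{Greedy}(\Lambda,\Lambda)$.

One estimate controls the sampling error in both directions. Its exponent is due to Massart [7], and we prove it directly.

**Lemma 1.** *Let $A\subseteq V$ and $x,y\in(0,n)$. If $f(A)\le x<y$, then $\mathbb P\{\bar f(A)\ge y\}\le e^{-T/N(x,y)}$. If $f(A)\ge x>y$, then $\mathbb P\{\bar f(A)\le y\}\le e^{-T/N(x,y)}$.*

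*Proof.* The set $A$ hits exactly $j$ RR-sets with probability $p_j(f(A))$, where $p_j(t)=\binom Tj(t/n)^j(1-t/n)^{T-j}$. For $Ty/n\le j\le T$ and $0<t\le y$,

$$\frac{d}{dt}\ln p_j(t)=\frac{jn-Tt}{t(n-t)}\ge T\,\frac{y-t}{t(n-t)}\ge0 .$$

Suppose $f(A)\le x<y$. On $[x,y]$, the weight $y-t$ has mass $(y-x)^2/2$ and centroid $z=(2x+y)/3$. As $1/(t(n-t))$ is convex, Jensen's inequality gives

$$\int_x^y\frac{y-t}{t(n-t)}\,dt\ge\frac{(y-x)^2}{2z(n-z)}=\frac1{N(x,y)}.$$

Thus $p_j(f(A))\le p_j(x)\le e^{-T/N(x,y)}p_j(y)$. Summing over $j\ge Ty/n$ proves the first claim.

For the second, count misses instead of hits. This reflects $f(A)$, $\bar f(A)$, $x$ and $y$ by $t\mapsto n-t$, and $N(n-x,n-y)=N(x,y)$. ∎

**Lemma 2.** *Let $0<\Gamma<\Lambda<n$ and $0<L<\eta$, and let $T$ satisfy (2). With probability at least $1-\delta$, both of the following hold:*

*(a) every $A\subseteq V$ with $\bar f(A)\ge\Lambda$ has $f(A)\ge\Gamma$;*

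*(b) $\bar f(S_{opt})\ge L$.*

*Proof.* A set with $f(A)<\Gamma$ has at most $k=\lfloor\Gamma\rfloor$ nodes. There are at most $D(\Gamma)$ such sets. This is clear for $k=0$, and for $k\ge1$ their number is at most

$$\sum_{A\subseteq V}(k/n)^{|A|-k}=(n/k)^k(1+k/n)^n\le(en/k)^k.$$

By Lemma 1 and (2), each of them violates (a) with probability at most $\delta/(2D(\Gamma))$, and (b) fails with probability at most $\delta/2$. These probabilities add up to at most $\delta$. ∎

**Theorem 1.** *Let $\sigma,\gamma>0$ and $\sigma+\gamma<\alpha<1$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies*

$$f(S)\ge(1-\alpha)\eta\qquad\text{and}\qquad C(S)\le\Big(1+\ln\frac{1-\sigma}{\alpha-\gamma-\sigma}\Big)C(S_{opt}).$$

*Proof.* Assume (a) and (b). The stopping rule and (a) give $f(S)\ge\Gamma$.

Consider an iteration that adds $u$ to $A$. Put $a=\bar f(A)<\Lambda$ and $b=\min\{\bar f(A\cup\{u\}),L\}$, so that the winning score is $(b-a)/C(u)$. Then

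$$L-a\ \le\sum_{v\in S_{opt}}\min\{\Delta_A(v),\,L-a\}\ \le\ C(S_{opt})\,\frac{b-a}{C(u)}.\tag{3}$$

The first inequality is trivial if some term equals $L-a$, and otherwise follows from (1) and (b). The second holds because no node outscores $u$.

So $C(u)/C(S_{opt})\le\int_a^b dt/(L-a)$, and $a\le\min\{t,\Lambda\}$ throughout this integral. The intervals $[a,b]$ of the successive iterations lie end to end in $[0,L]$. Adding them up gives

$$\frac{C(S)}{C(S_{opt})}\le\int_0^L\frac{dt}{L-\min\{t,\Lambda\}}=1+\ln\frac{L}{L-\Lambda}=1+\ln\frac{1-\sigma}{\alpha-\gamma-\sigma}.\tag{4}$$

∎

For instance, $\sigma=\gamma=\alpha/4$ gives a ratio below $1+\ln(2/\alpha)$.

For the running time, we assume that arithmetic, including rounding, takes unit time, and that $I(u)$ can be drawn in time $O(1+d_{in}(u))$, where $d_{in}(u)$ is the in-degree of $u$. The Appendix proves the following.

**Theorem 2.** *Let $q=\max_v f(\{v\})$ and $\sigma,\gamma=\Theta(\alpha)$. The guarantee of Theorem 1 can be attained in expected time*

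$$O\Big(\frac{n+mq}{\alpha^2}\ln\frac{2n}{(1-\alpha)\delta\eta}\Big).$$

Under the usual conventions $n=O(m)$ and $\delta\le1/2$, this is the bound $O\big(\frac{mq}{\alpha^2}\ln\frac{n}{(1-\alpha)\delta\eta}\big)$ of [2, Theorem 2].

### B. Necessity of the Correction

The integral in (4) is finite because the cap lies above the stopping level. Without this gap, the greedy rule can pay the same price again and again to halve the remaining deficit.

**Theorem 3.** *Fix $\alpha,\sigma,\gamma,\delta$ as in Theorem 1, and an integer $k\ge1$. There are instances with $C(S_{opt})\le1$ on which, for any sample sizes satisfying (2), $\mathsf{Greedy}(\Lambda,\Lambda)$ pays at least $k/3$ with probability tending to 1 as $n\to\infty$. In particular, [2, Theorem 1] fails for BCGC as printed.*

*Proof.* Let $\eta=n/2$. Take disjoint groups $V_1,\dots,V_k$ with $|V_i|=\lfloor2^{-i}\Lambda\rfloor$. A hub $h_i\in V_i$ has edges to the rest of $V_i$, and one node outside the groups has edges to all other nodes. Every edge is live with probability 1. Hubs cost $1/3$ and all other nodes cost 1, so $C(S_{opt})\le1$.

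An RR-set contains $h_i$ exactly when its root lies in $V_i$. Hence $\bar f$ is additive on the hubs. Since $N(\Gamma,\Lambda)$ does not depend on $n$ and $D(\Gamma)\to\infty$, condition (2) forces $T\to\infty$. By Chebyshev's inequality, with probability tending to 1 we have $\bar f(\{h_i\})=(2^{-i}+o(1))\Lambda$ for all $i\le k$.

On this event, suppose that $A=\{h_1,\dots,h_{i-1}\}$ with $i\le k$. The deficit is $r=\Lambda-\bar f(A)=(2^{1-i}+o(1))\Lambda>0$. The hub $h_i$ scores $(3/2+o(1))r$, later hubs score at most $(3/4+o(1))r$, and every other node scores at most $r$. So $h_i$ is selected next. By induction, all $k$ hubs are selected. ∎

With $f$ in place of $\bar f$, the same instance refutes Fact 1 of [2]. It does not affect the theorem of [3] from which that fact was taken.

### C. Theoretical Comparisons

*1) Comparing with the proof of Han et al. [2].* For a parameter $\mu\ge D(\Gamma)$, their sample size is

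$$T=\Big\lceil\max\Big\{\mathrm{ut}\Big(\Gamma,\frac{\gamma}{1-\alpha},\frac{\delta}{2\mu}\Big),\ \mathrm{lt}\Big(\eta,\sigma,\frac\delta2\Big)\Big\}\Big\rceil,$$

where

$$\mathrm{ut}(x,\beta,\theta)=\min\Big\{\frac{n^2}{2\beta^2x^2},\frac{2n(\beta+3)}{3\beta^2x}\Big\}\ln\frac1\theta,\qquad \mathrm{lt}(x,\beta,\theta)=\frac{2n}{\beta^2x}\ln\frac1\theta .$$

The three coefficients correspond to Hoeffding's inequality, Bernstein's inequality and the lower Chernoff bound. All three are upper bounds on $N$:

- The two in $\mathrm{ut}$ arise from $N(x,(1+\beta)x)$ by using $z(n-z)\le n^2/4$ and $z(n-z)\le nz$.
- The one in $\mathrm{lt}$ arises from $N(x,(1-\beta)x)$ by using $z(n-z)\le nx$.

So their $T$ satisfies (2), and Theorem 1 covers every parameter choice that they allow.

The events (a) and (b), and the union bound over infeasible sets, are theirs. Lemma 1 replaces their three imported inequalities. The displays (3) and (4) replace their auxiliary optimization problem and their appeal to [3].

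*2) Comparing with the proofs of Goyal et al. [3] and Crawford [4].* The shortest earlier proofs of the greedy ratio that we know are [3, Theorem 1] and [4, Proposition 2]. Both derive a multiplicative recurrence for the deficit from an averaging lemma, relax it to an exponential, and unroll it up to the last-but-one iteration. They then bound the cost of the last node separately.

We keep only the averaging, which is the count (3). All iterations are treated alike, and both terms of the ratio come from the one integral (4).

## IV. Approximation for Uniform Costs

Suppose that all costs are 1 and that $\eta\ge1$. (For $\eta<1$, any single node is optimal.) Put

$$\Gamma=\eta,\qquad\Lambda=(1+\tau)\eta,\qquad L=(1-\tau)\eta .$$

The algorithm AAUC of [2] draws $\lceil\max\{\mathrm{ut}(\eta,\tau,\frac{\delta}{2\mu}),\mathrm{lt}(\eta,\tau,\frac\delta2)\}\rceil$ RR-sets, where $\mu\ge D(\eta)$, and returns $S=\mathsf{Greedy}(\Lambda,\Lambda)$. By Sec. III-C, this sample size satisfies (2). No correction is needed here.

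**Theorem 4.** *Let $0<\tau\le\frac{n-\eta}{2n\eta}$. With probability at least $1-\delta$, the output of AAUC satisfies $f(S)\ge\eta$ and $|S|\le\big\lceil|S_{opt}|\ln\frac{n\eta}{n-\eta}\big\rceil+2$.*

*Proof.* Put $k=|S_{opt}|$, $d=1-\eta/n$ and $j=\lceil k\ln(\eta/d)\rceil$. Then $\Lambda-L=2\tau\eta\le d$, which also gives $L>0$ and $\Lambda<n$. So Lemma 2 applies, and we assume (a) and (b). By (a), $f(S)\ge\eta$.

Suppose $|S|>j+2$, and let $a_i$ be the value of $\bar f$ after $i$ iterations. Then $a_{j+2}<\Lambda$, so no score is capped in the first $j+2$ iterations. Applying (1) with $B=S_{opt}$ and with $B=V$, we get for $i<j+2$

$$L-a_{i+1}\le(1-1/k)(L-a_i),\qquad a_{i+1}\ge1+(1-1/n)a_i .$$

The first inequality gives $L-a_j\le\eta e^{-j/k}\le d$. The second shows that $a_i\ge y$ implies $a_{i+1}\ge y+d$ whenever $y\le\eta$. Taking $y=L-d$ and then $y=L$ yields $a_{j+2}\ge L+d\ge\Lambda$, a contradiction. ∎

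This implies the bound $\lceil\ln\frac{n\eta}{n-\eta}\rceil|S_{opt}|+2$ of [2, Theorem 5], which is stated for the smaller range $\tau\le\frac{n-\eta}{2n\eta+\eta}$. The comparisons with an optimum and with $V$ both appear in [2]. Making them at a fixed iteration $j$ removes the three stopping indices used there, together with Lemmas 3, 4 and 6 of that paper.

## V. Related Work

RR-sets are due to Borgs et al. [5]. Tang et al. [6] developed them for the triggering model, including the estimate of sampling time used in our Appendix. The capped greedy rule and its ratio come from [3]. Spreading the cost of each choice over the coverage it buys goes back to Chvátal [8] and Wolsey [9], and (4) is a form of that idea. The count of small sets in Lemma 2 is standard; see, e.g., [15]. The Appendix uses lazy evaluation in the spirit of Minoux [16], and scaling in the spirit of Ibarra and Kim [17].

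MCSS with uniform costs was studied by Zhang et al. [10] and Kuhnle et al. [11]. Crawford et al. [12] analyzed submodular cover with an approximate oracle, obtaining ratios that depend on the marginal gains of the instance. Feng et al. [13] gave further algorithms under expected and probabilistic coverage constraints. We have not seen the full text of [13], and our comparison does not cover it. Recently, Seddighin [14] and Zhang [15] removed the factor of the seed budget from the running time of influence maximization.

## VI. Conclusion

The bi-criteria bound for MCSS follows from a single tail estimate, a count of small sets and an integral of greedy prices. It requires marginal gains to be capped above the stopping level. With that correction to BCGC, the guarantee announced by Han et al. holds with its original constants. We have not analyzed their trial-and-error variants, TEGC and ATEUC.

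## Appendix

The discussion of running time in [2] counts only the generation of RR-sets. Here we account for seed selection as well. Nothing below is needed for Theorem 1.

*Proof of Theorem 2.* If $\eta\le1$, a cheapest node is optimal, so assume $\eta>1$.

**Sampling.** We have $N(x,y)\le2n\eta/(y-x)^2$ for $x,y\le\eta$. Also $\ln D(\Gamma)\le\Gamma\ln(en/\Gamma)$, because $t\ln(en/t)$ increases on $(0,n]$. So (2) holds with

$$T=O\Big(\frac n{\alpha^2}\ln\frac{2n}{\Gamma\delta}\Big).$$

A backward search produces an RR-set $R$ in time $O(1+\sum_{v\in R}d_{in}(v))$. Since $\mathbb P\{v\in R\}\le q/n$, the expected time per set is $O(1+mq/n)$. Thus the sampling time, and the total size $Z$ of the RR-sets, obey the claimed bound in expectation. It remains to select the seeds in time $O(n/\alpha+Z)$.

**Small integer costs.** First round $L$ up to a multiple of $n/T$. This preserves (b) and does not increase $L/(L-\Lambda)$. In units of $n/T$, every positive score of a node $v$ now equals $j/C(v)$, where $j$ is a positive integer no larger than the number of RR-sets containing $v$. There are $Z$ such pairs $(v,j)$.

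Scan the pairs in decreasing order of $j/C(v)$. At $(v,j)$, select $v$ if its current score is $j/C(v)$, and stop once $\bar f(A)\ge\Lambda$. Scores never increase, and selected nodes score zero. So the pair describing a current positive score is never behind the scan, and each selected node has maximum score. Updating the gains takes $O(n+Z)$ time in total, because an RR-set is processed only when it is first hit.

Suppose the costs are integers bounded by $W=(n/\alpha)^{O(1)}$. Distinct ratios $j/C(v)$ then differ by at least $W^{-2}$, so the integer keys $\lfloor W^2j/C(v)\rfloor$ order the pairs correctly. Radix sort in base $\lceil n/\alpha\rceil+Z$ sorts them in $O(1)$ passes.

**Arbitrary costs.** Let $\rho$ be the ratio in Theorem 1. Run the algorithm with $\gamma/2$ in place of $\gamma$, and let $\rho'$ be the corresponding ratio. Then

$$\rho'\le1+\ln(2/\gamma)\le2/\gamma,\qquad\rho-\rho'\ge\ln(1+\gamma/2)\ge\gamma/4.$$

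Hence $(1+\varepsilon)\rho'\le\rho$ for $\varepsilon=\gamma^2/8$.

Let $w$ be the least value for which $B=\{v:C(v)\le w\}$ satisfies $\bar f(B)\ge L$. It is an order statistic of the $T$ numbers $\min_{v\in R}C(v)$, so it can be found in time $O(Z)$. Under (b), we have $w\le C(S_{opt})$.

Select the seeds using the integer costs $C'(v)=\lceil nC(v)/(\varepsilon w)\rceil$. Feasibility still follows from (a). The derivation of (3) and (4) is valid for any positive costs, and for any set with $\bar f\ge L$ in place of $S_{opt}$. Therefore

$$C(S)\le\frac{\varepsilon w}{n}C'(S)\le\rho'\,\frac{\varepsilon w}{n}C'(S_{opt})\le\rho'\big(C(S_{opt})+\varepsilon w\big)\le\rho\,C(S_{opt}).$$

Finally, (3) with $B$ in place of $S_{opt}$ shows that a node $u$ of maximum score always has $C'(u)\le C'(B)\le n\lceil n/\varepsilon\rceil$. Costlier nodes can thus be left out of the scan, and the previous case applies with $W=n\lceil n/\varepsilon\rceil$. ∎
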